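# Minmax regret $k$-facility location on unit-capacity path networks: an $n^{3/2+o(1)}$ time algorithm and a matching conditional lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a path of $n$ vertices whose edges have positive lengths and unit capacity, and whose vertex supplies are known only up to intervals. We want to cut the path into at most $k$ subpaths and place an evacuation facility on each, minimizing the maximum regret of the evacuation time. The best previous bounds are $O(n^3\log n)$ and $O(nk^2\log^{k+1}n)$. We give a deterministic algorithm that takes $n^{1+o(1)}\min\{k,\sqrt n\}$ time. When facilities may lie anywhere on the path, we also show that this exponent is conditionally optimal for $k=\lceil n^\kappa\rceil$ and every rational $0<\kappa<1$. A smaller exponent would decide the satisfiability of arbitrary Boolean formulas of size $S$ on $N$ variables in $S^{O(1)}2^{(1-\delta)N}$ time for some $\delta>0$.

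*Keywords:* Algorithms, Path networks, Facility location, Minmax regret, Conditional lower bounds

## 1. Introduction

Evacuation shelters are built long before anyone knows how many people will have to reach them. The minmax regret criterion handles this by comparing a plan, in every scenario, with the best plan for that scenario. Cheng et al. (2013) introduced the problem for one facility on a path with congestion. Wang (2014) solved it in $O(n\log n)$ time and $O(n)$ space, and Bhattacharya and Kameda (2015) obtained linear time. Wang ended his paper by asking whether his techniques carry over to other variations, including several facilities.

The problem with $k$ facilities is also called the *minmax regret $k$-sink problem*. The algorithm of Ni, Xu, and Dong (2014) takes more than $n^{k+1}$ time. Arumugam, Augustine, Golin, and Srikanthan (2019) gave the best bounds known so far, $O(n^3\log n)$ and $O(nk^2\log^{k+1}n)$. Golin and Sandeep (2018) solved the problem on trees in $O(\max\{k^2,\log^2n\}k^2n^2\log^5n)$ time. When the supplies are known, $O(n\log n)$ time suffices on a path for every $k$ (Bhattacharya, Golin, Higashikawa, Kameda, & Katoh, 2017). It has been unclear how much of this gap is really caused by uncertainty.

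We give an algorithm with running time $n^{1+o(1)}\min\{k,\sqrt n\}$, and a reduction from formula satisfiability that matches its exponent. The resulting lower bound rests on the following hypothesis.

**Hypothesis F.** There is no $\delta>0$ such that the satisfiability of formulas over AND, OR and NOT, with $N$ variables and size $S$, can be decided in $S^{O(1)}2^{(1-\delta)N}$ time.

Assumptions of this type were used by Abboud, Hansen, Vassilevska Williams, and Williams (2016). Hypothesis F follows from the corresponding statement for CNF formulas of unrestricted width (Cygan et al., 2016). We do not assume the fixed-width Strong Exponential Time Hypothesis. Its recently reported refutation does not by itself refute the unrestricted statement (see Kundu, Panolan, Saurabh, Xue, & Zehavi, 2026).

### 1.1. Problem definitions

We identify the vertices with the indices $1,\dots,n$. Their coordinates $x_1<\dots<x_n$ are measured in travel time. Vertex $i$ has a weight interval $[w_i^-,w_i^+]$ with $0\le w_i^-\le w_i^+$, and a *scenario* $s$ chooses a weight $w_i(s)$ from each interval. Let $W_s(i,j)=\sum_{h=i}^jw_h(s)$. The scenarios $s^-$ and $s^+$ use all lower and all upper weights, and we write $W^\pm$ for $W_{s^\pm}$.

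A *plan* $\pi$ partitions the vertices into at most $k$ intervals, called *blocks*, where $k\le n$. It assigns to each block $[l,r]$ a facility $y\in[x_l,x_r]$. For a real function $f$ on intervals, define

$$T(l,r,y;f)=\max\Big\{0,\ \max_{l\le i\le r,\ x_i<y}\big(y-x_i+f(l,i)\big),\ \max_{l\le i\le r,\ x_i>y}\big(x_i-y+f(i,r)\big)\Big\}.\tag{1}$$

Empty maxima are ignored. We call the expressions in the two inner maxima the *left terms* and the *right terms*. Let $T(\pi;f)$ be the maximum of (1) over the blocks of $\pi$.

The evacuation time of $\pi$ in scenario $s$ is $T(\pi;W_s)$. This is the unit-capacity formula of Wang (2014), applied to each block. For divisible supplies, every uniform capacity reduces to this case by scaling the weights. Define

$$\mathrm{OPT}(s)=\min_\pi T(\pi;W_s),\qquad R_{max}(\pi)=\max_s\big(T(\pi;W_s)-\mathrm{OPT}(s)\big).$$

The problem is to find a plan minimizing $R_{max}$, and the minimum value is the *minmax regret*. In the *vertex version*, all facilities must be at vertices, including those in the definition of $\mathrm{OPT}$.

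Arithmetic operations and comparisons have unit cost. Logarithms are binary, and we assume $n\ge4$. Let

$$\varphi=2^{\sqrt{\log k\,\log\log n}}\log n .$$

Then $\varphi=n^{o(1)}$, and $\varphi$ is polylogarithmic in $n$ whenever $k$ is.

### 1.2. Our approach

Our algorithm solves both versions in $n\min\{k,\sqrt n\}\varphi^{O(1)}$ time (Theorem 2). For fixed $k$, the exponent of $\log n$ no longer depends on $k$, although earlier algorithms remain faster for the smallest values of $k$.

It is known that a worst-case scenario can be found among $O(n^2)$ candidates. We solve only $n\varphi^{O(1)}$ of them, chosen adaptively, and a data structure solves each in $\min\{k,\sqrt n\}\varphi^{O(1)}$ time.

The lower bound (Theorem 3) concerns the version with facilities anywhere on the path. It holds both for computing the minmax regret and for finding an optimal plan. The main observation is that the greedy procedure for covering points by intervals of equal length can evaluate a Boolean formula. On a suitable point set, each of about $n$ interval lengths makes the procedure examine about $k$ truth assignments. We then design weight intervals so that the regret reveals whether any of these runs found a satisfying assignment.

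Section 2 contains preliminary observations. Section 3 gives the data structure, and Section 4 completes the algorithm. Section 5 proves the lower bound, and Section 6 concludes.

## 2. Preliminaries

A function $f$ on intervals is *monotone* if $I\subseteq I'$ implies $f(I)\le f(I')$. Let $C_f(l,r)=\min_yT(l,r,y;f)$.

**Observation 1.** *The minimum defining $C_f(l,r)$ is attained. Its value and a minimizer can be found from $O(\log n)$ maxima of $f(l,i)-x_i$ or $f(i,r)+x_i$ over intervals of indices $i$. Moreover, $C_f(l,l)=0$, and $C_f$ is monotone if $f$ is.*

**Proof.** Let $T_L(y)$ be the maximum of $0$ and the left terms, and define $T_R(y)$ symmetrically. The first function is nondecreasing and the second is nonincreasing. Binary search finds the first $h\in[l,r]$ with $T_L(x_h)\ge T_R(x_h)$. If $h=l$, then $x_l$ is optimal. Otherwise only $[x_{h-1},x_h]$ needs to be considered.

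Inside this edge, (1) has the form $\max\{0,y+\alpha,\beta-y\}$, where $\alpha$ and $\beta$ are maxima of the stated kind. At the endpoints this expression is at least (1). So it suffices to compare the two endpoints with a minimizer of the expression on the closed edge. In the vertex version we compare only the endpoints.

Clearly $C_f(l,l)=0$. Finally, let $f$ be monotone. If we shrink a block and move its facility to the nearest point of the smaller block, then no term appears or increases. □

For an interval $I$, let $s_I$ be the scenario with upper weights on $I$ and lower weights elsewhere. Define

$$g(I)=W^+(I)-\mathrm{OPT}(s_I).$$

The next lemma reformulates the description of worst-case scenarios due to Cheng et al. (2013) for $k=1$ and to Arumugam et al. (2019) for general $k$.

**Lemma 1.** *The function $g$ is monotone, and $R_{max}(\pi)=T(\pi;g)$ for every plan $\pi$.*

**Proof.** Raising one weight by $\eta$ raises $\mathrm{OPT}$ by an amount in $[0,\eta]$. Hence $W_s(I)-\mathrm{OPT}(s)$ is nondecreasing in the weights inside $I$ and nonincreasing in the others. Thus $g(I)=\max_s(W_s(I)-\mathrm{OPT}(s))$, which is monotone.

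In $R_{max}(\pi)$, exchange the maximum over scenarios with the maximum over terms. A term $d+W_s(I)$ contributes $d+g(I)$. The entry $0$ in (1) contributes a nonpositive number, which may be replaced by $0$ because $R_{max}(\pi)\ge0$. □

Computing $\mathrm{OPT}(s)$ and computing the minmax regret are therefore instances of the same problem. Let $C$ be monotone with $C(l,l)=0$ for all $l$. Let $\mathrm{opt}(l,r,j)$ be the least possible maximum cost $C$ of a block, over partitions of $[l,r]$ into at most $j$ blocks. This value is monotone in $[l,r]$.

A *test* decides whether $\mathrm{opt}(l,r,j)\le\lambda$ for a given $\lambda\ge0$. It can be done greedily, by repeatedly removing the longest prefix of cost at most $\lambda$.

To pass from tests to optimal values, we apply the search of Nicol (1994) recursively to groups of blocks. Put $\beta=2^{\lceil\sqrt{\log k\log\log n}\,\rceil}$.

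**Algorithm 1.** $\mathrm{Solve}(l,r,j)$

1. If $l=r$ or $j=1$, return $C(l,r)$.
2. Write $j=j_1+\dots+j_b$, where $b=\min\{j,\beta\}$ and $1\le j_h\le\lceil j/\beta\rceil$. Set $u_1=l$.
3. For $h=1,\dots,b$, let $u_{h+1}$ be the smallest $v\in[u_h,r]$ with $\mathrm{opt}(u_h,v,j_h)\ge\mathrm{opt}(l,r,j)$. Find it by trying $v-u_h=0,1,2,4,\dots$, truncated at $r$, followed by binary search. Each comparison uses one recursive call and one test.
4. Return $\min_h\mathrm{opt}(u_h,u_{h+1},j_h)$.

**Lemma 2.** *Algorithm 1 returns $\mathrm{opt}(l,r,j)$. During $\mathrm{Solve}(1,n,k)$:*

1. *each call directly makes at most $\varphi^{O(1)}$ tests and recursive calls;*
2. *the parameters $j$ of all calls sum to at most $k\varphi^{O(1)}$;*
3. *each edge lies in the range $[l,r]$ of at most $\varphi^{O(1)}$ calls.*

**Proof.** Let $\lambda^*=\mathrm{opt}(l,r,j)$. By induction, the possibly empty interval $[l,u_h-1]$ can be partitioned into at most $j_1+\dots+j_{h-1}$ blocks of cost less than $\lambda^*$. Thus $\mathrm{opt}(u_h,r,j_h)\ge\lambda^*$, and $u_{h+1}$ exists. The returned value is at least $\lambda^*$.

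Suppose it is larger. Divide the blocks of an optimal partition into consecutive groups of at most $j_1,\dots,j_b$ blocks. Let $r_h$ be the last vertex covered by the first $h$ groups, with $r_0=l-1$. If $u_h>r_{h-1}$, then $u_{h+1}>r_h$, since otherwise $[u_h,u_{h+1}]$ lies within group $h$ and has value at most $\lambda^*$. It follows that $u_{b+1}>r$, a contradiction.

For the bounds we may assume $k\ge2$. A call makes $O(\beta\log n)$ tests and recursive calls, which proves (1). The recursion depth $d$ is at most $1+\sqrt{\log k/\log\log n}$, so $(\log n)^d\le\varphi$. The sum of the parameters $j$ grows by a factor $O(\log n)$ per level, which proves (2).

For (3), consider the edge $(i,i+1)$ and one call. Its recursive calls in round $h$ lie within $[u_h,\,u_h+2(u_{h+1}-u_h)]$. If one of them contains the edge, then $i+1-u_h\ge1$ and $i+1-u_{h+1}\le(i+1-u_h)/2$. This happens in $O(\log n)$ rounds. So the number of calls containing the edge grows by a factor $O(\log^2n)$ per level. □

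## 3. Computing the optimal values for the scenarios $s_I$

We preprocess the path so that $\mathrm{OPT}(s_I)$ can be computed quickly for any query interval $I$. Write $C_s$ for $C_{W_s}$.

**Lemma 3.** *After $O(n)$ preprocessing time, $C_s(l,r)$ can be computed in $O(\log^2n)$ time for $s=s^-$ and for every $s=s_I$.*

**Proof.** The path consists of at most three intervals on each of which $s$ agrees with $s^-$ or $s^+$. On each of them, $W_s(l,i)-x_i$ differs from $W^\pm(1,i)-x_i$ by a constant that can be read from prefix sums. The expression $W_s(i,r)+x_i$ is symmetric. Four static range-maximum trees therefore supply each maximum in Observation 1 in $O(\log n)$ time. □

A test with parameter $j$ now takes $O(j\log^3n)$ time. By Lemma 2, $\mathrm{OPT}(s_I)$ can be computed in $k\varphi^{O(1)}$ time.

For $k>\sqrt n$ we must perform many greedy steps at once. Cut the path into $O(\sqrt n)$ *chunks* of at most $\lceil\sqrt n\rceil$ consecutive vertices. Fix a chunk, a scenario $s\in\{s^-,s^+\}$, and $\lambda\ge0$. Let the parent of a vertex $u$ be the first $v>u$ in the chunk with $C_s(u,v)>\lambda$. If there is none, its parent is an artificial root just after the chunk. We call this the *greedy tree*. Dynamic trees of this kind were used for interval piercing by Chan and Mahmood (2005).

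**Lemma 4.** *After $n^{3/2}\log^{O(1)}n$ preprocessing time, the following query takes $\log^{O(1)}n$ time. Given $s\in\{s^-,s^+\}$, $\lambda\ge0$, and vertices $u\le e$ of one chunk, find the largest ancestor $u'\le e$ of $u$ in the greedy tree, allowing $u'=u$, and its distance from $u$ in the tree.*

**Proof.** For each chunk and each of the two scenarios, sort the $O(n)$ pairs $u\le v$ by $C_s(u,v)$, breaking ties by increasing $v$. Start with $u+1$ as the parent of each $u$. Process the pairs in order, changing the parent of $u$ to $v+1$ at the pair $(u,v)$. After all pairs of cost at most $\lambda$, we have the greedy tree for $\lambda$.

Store the parenthesis sequence of the tree in a balanced search tree, augmented with sums and minimum prefix sums of the $\pm1$ values of the parentheses (cf. Navarro & Sadakane, 2014). A change of parent takes $O(1)$ splits and concatenations, hence $O(\log n)$ time. The depth of a vertex and its ancestor at a given depth are found by read-only searches in $O(\log n)$ time.

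Record the history of each memory cell, as in the fat-node method of Driscoll, Sarnak, Sleator, and Tarjan (1989). Every version can then be read with one binary search per memory access. To answer a query, locate the version for $\lambda$ and use binary search on the depth of $u'$. □

For a query interval $I$, call an edge *special* if it joins two chunks or has exactly one endpoint in $I$. There are $O(\sqrt n)$ special edges.

**Lemma 5.** *For the cost $C_{s_I}$, a test on a range with $z$ special edges takes $(z+1)\log^{O(1)}n$ time. If $z=0$, then $\mathrm{opt}(l,r,j)$ itself can be computed in $\log^{O(1)}n$ time.*

**Proof.** The special edges cut the range into $z+1$ pieces. Each lies in one chunk and uses only lower or only upper weights. Suppose the current greedy block starts at $u$, in a piece that ends at $e$. Lemma 4 gives the last block start $u'\le e$ and the number of blocks skipped. One ordinary greedy step from $u'$, using Lemma 3, then leaves the piece. This proves the first claim.

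If $z=0$, the optimal value occurs in one of the sorted lists of Lemma 4. We find it by binary search with tests. □

We run Algorithm 1, but answer every call that contains no special edge directly by Lemma 5. By Lemma 2(3), the numbers of special edges in the remaining calls sum to at most $\sqrt n\,\varphi^{O(1)}$. By Lemma 2(1), the same bound covers their tests and their directly answered children. Using this method only when $k>\sqrt n$, we obtain the following.

**Theorem 1.** *After $n\min\{k,\sqrt n\}\log^{O(1)}n$ preprocessing time, $\mathrm{OPT}(s_I)$ and $g(I)$ can be computed for any interval $I$ in $\min\{k,\sqrt n\}\varphi^{O(1)}$ time.*

## 4. Computing the minmax regret

By Lemma 1 and Observation 1, the minmax regret is $\mathrm{opt}(1,n,k)$ for the monotone cost $C_g$.

**Lemma 6.** *The minmax regret and an optimal plan can be computed with $n\varphi^{O(1)}$ evaluations of $g$ and $n\varphi^{O(1)}$ additional time.*

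**Proof.** The value $C_g(l,r)$ depends only on $g(l,i)$ and $g(i,r)$ for $l\le i\le r$. It thus needs $O(r-l+1)$ evaluations of $g$ and $O((r-l+1)\log n)$ additional time.

In a test, we find each greedy block by doubling and binary search. A block of $z$ vertices needs $O(\log n)$ values of $C_g$, on intervals of $O(z)$ vertices. A test on $[l,r]$ therefore uses $O((r-l+1)\log n)$ evaluations of $g$.

Now run Algorithm 1. By parts (2) and (3) of Lemma 2, the sizes of the ranges of all calls sum to at most $n\varphi^{O(1)}$. Part (1) then gives the stated bounds. A final greedy pass at the optimal value gives the blocks, and Observation 1 gives their facilities. □

Suppose all input numbers are integers of absolute value at most $U$. By the proof of Observation 1, every $\mathrm{OPT}(s_I)$ is a multiple of $1/2$, and the minmax regret is a multiple of $1/4$. Both are $O(nU)$. In this case, numerical binary search can replace both uses of Algorithm 1.

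**Theorem 2.** *The minmax regret $k$-facility problem on a unit-capacity path, and its vertex version, can be solved deterministically in*

$$n\min\{k,\sqrt n\}\,\varphi^{O(1)}\le n^{3/2+o(1)}$$

*time. For integer data of absolute value at most $U$, they can also be solved in $n\min\{k,\sqrt n\}\log^{O(1)}(nU)$ time.*

## 5. A matching conditional lower bound

In this section facilities may lie anywhere on the path. Let $\Phi$ be a formula of size $S$ on $N$ variables. We may assume that $N$ is large and $N\le S\le2^N$. Let $K\le M$ be powers of two with $K^2M=2^N$, to be chosen at the end.

### 5.1. Evaluating a formula by a monotone walk

For integers $p\ge0$ and $t\ge1$, let $z(p,t)$ be the truth assignment whose $N$ bits are those of

$$t\bmod M,\qquad(p\bmod t)\bmod K,\qquad\lfloor p/t\rfloor\bmod K.$$

Let $\Pi\ge2^{N^2}$ be the product of the first $N^2$ primes. An *atom* is a statement "$p\equiv\alpha$ and $t\equiv\beta\pmod\rho$", where $\rho$ is one of these primes.

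**Lemma 7.** *In $S^{O(1)}$ time we can construct a formula $\Psi$, made of atoms and binary AND and OR gates, such that $\Psi(p,t)=\Phi(z(p,t))$ whenever $0\le p<\Pi$ and $1\le t<\Pi$.*

**Proof.** Integer division with remainder has bounded fan-in circuits of logarithmic depth that can be constructed in polynomial time (Beame, Cook, & Hoover, 1986). The same is classical for multiplication and iterated addition.

By the Chinese remainder theorem, each of $p$ and $t$ is a fixed linear combination of its residues, reduced modulo $\Pi$. Hence each bit of $z(p,t)$ has a formula of size $N^{O(1)}$ in the bits of the residues. Substitute these formulas into $\Phi$ and push all negations to the leaves. Each resulting literal is a condition on one residue, and so is an OR of $N^{O(1)}$ atoms. □

We next evaluate $\Psi$ by moving a token among *lanes*, numbered by integers. There are three instructions, each of which affects the token only if it is in lane $\ell$:

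- $\mathrm{Up}(\ell)$ moves it to lane $\ell+1$.
- $\mathrm{Down}(\ell)$ moves it to lane $\ell-1$.
- $\mathrm{Up}(\ell,a)$ moves it to lane $\ell+1$ if the atom $a$ is true.

The next lemma is a variant of the simulation of formulas by monotone branching programs (see Doron, Meka, Reingold, Tal, & Vadhan, 2021).

**Lemma 8.** *Let $F$ be an AND/OR formula of atoms with depth at most $h$. There is a program of $O(|F|(h+1))$ instructions that takes lane $0$ to lane $h+1$ if $F$ is true, and to lane $-h$ otherwise. Every instruction has $|\ell|\le h$, and $\mathrm{Down}(-h)$ does not occur.*

**Proof.** For an atom $a$, use $\mathrm{Up}(0,a)$, then $\mathrm{Up}(1),\dots,\mathrm{Up}(h)$, then $\mathrm{Down}(0),\dots,\mathrm{Down}(1-h)$. The last two lists are empty if $h=0$.

Otherwise, let $\mathcal P_1,\mathcal P_2$ be the programs for the two subformulas with parameter $h-1$. Neither moves a token in lane $h+1$ or lane $-h$. For an OR gate, use

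$$\mathcal P_1;\ \mathrm{Up}(h);\ \mathrm{Up}(1-h),\dots,\mathrm{Up}(-1);\ \mathcal P_2;\ \mathrm{Up}(h);\ \mathrm{Down}(1-h).$$

For an AND gate, use

$$\mathcal P_1;\ \mathrm{Down}(1-h);\ \mathrm{Down}(h),\dots,\mathrm{Down}(1);\ \mathcal P_2;\ \mathrm{Up}(h);\ \mathrm{Down}(1-h).$$

If the first subformula determines the result, the token waits in the correct final lane. Otherwise it returns to lane $0$, and the second subformula decides. □

From now on, let $h\ge1$ be the depth of $\Psi$. Take the program for $\Psi$ and append $\mathrm{Up}(h+1)$ and then $\mathrm{Up}(-h),\dots,\mathrm{Up}(-1)$. Repeat the last instruction if necessary to make the number of instructions odd. The lanes are $-h,\dots,h+2$, and we call $h+2$ the *top lane*. The program has three properties:

- A token in the top lane stays there.
- A token starting in lane $0$ ends in the top lane if $\Psi$ is true, and in lane $0$ otherwise.
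- No token ends in a negative lane.

Let $L$ be three times the number of instructions. Then $L$ is odd, $L\ge3h+6$, and $L\le S^{O(1)}$.

For each integer $p\ge0$, called a *cell*, we give each lane $\ell$ an *offset* $o_p(\ell)$. By default $o_p(\ell)=3\ell$. Number the instructions from $0$, and write $j=p\bmod L=3e+i$ with $i\in\{0,1,2\}$. If $i\ne0$, the offset of the lane $\ell$ named in instruction $e$ is changed as follows.

| Instruction $e$ | $i=1$ | $i=2$ |
|---|---|---|
| $\mathrm{Up}(\ell)$ | $3\ell+1$ | $3\ell-1$ |
| $\mathrm{Down}(\ell)$ | $3\ell-1$ | $3\ell-2$ |
| $\mathrm{Up}(\ell,a)$ | $3\ell+\chi(p)$ | $3\ell-\chi(p)$ |

Here, if $a$ has parameters $\alpha,\beta,\rho$, then $\chi(p)=1$ when $p\equiv\alpha+j\beta\pmod\rho$, and $\chi(p)=0$ otherwise. In each cell the offsets increase strictly with the lane.

Let $t\equiv1\pmod L$. A *$t$-walk* moves from offset $o$ in cell $p$ to the smallest offset that is at least $o-1$ in cell $p+t$. This offset exists because the top lane is never changed. The rule is monotone: a walk that starts no lower than another in the same cell remains no lower. A walk in the top lane stays there.

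**Observation 2.** *If $L$ divides $p$, then the $L$ steps of a $t$-walk from cell $p$ execute the program, with all atoms evaluated at $(p,t)$.*

**Proof.** After $j$ steps the walk is in cell $p+jt\equiv j\pmod L$. Consider the three steps belonging to instruction $e$. A token in a lane other than $\ell$ keeps its lane. For $\mathrm{Down}(\ell)$, a token in lane $\ell$ visits the offsets $3\ell,3\ell-1,3\ell-2,3\ell-3$.

For $\mathrm{Up}(\ell,a)$, let $\chi_1,\chi_2$ be the two values of $\chi$ encountered. The token first moves to $3\ell+\chi_1$. It then passes to lane $\ell+1$ exactly when $3\ell-\chi_2<3\ell+\chi_1-1$, that is, when $\chi_1=\chi_2=1$. This means $p+jt\equiv\alpha+j\beta\pmod\rho$ for both $j=3e+1$ and $j=3e+2$, which is equivalent to $a$. The third step keeps the lane. The instruction $\mathrm{Up}(\ell)$ is the case $\chi_1=\chi_2=1$. □

We call these $L$ steps a *pass*.

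### 5.2. Realizing the walks by greedy covering

Let $n\ge7000KML^3$ be an integer, which will be the size of the final instance. Set

$$m=100LM,\qquad p^*=2KLm,\qquad X=100p^*,\qquad H=\tfrac32nmX,\qquad G=300KLH.$$

A *probe* is a pair of integers $(t,q)$ with $m\le t<1.01m$, $t\equiv1\pmod L$, and $0\le q<K$. There are $KM$ probes. For each probe define

$$\Delta=nt\big(2X-t-2(q-1)(t+1)\big),\qquad\lambda=tG-\Delta,\qquad\theta=\lambda/2+1.$$

Since $|t+2(q-1)(t+1)|\le2K(t+1)\le X/100$, we have

$$H<\Delta<2H,\qquad0.49mG<\theta<0.51mG.\tag{2}$$

The thresholds $\theta$ increase with the lexicographic order of $(t,q)$, and any two differ by more than $n$.

Let $\bar r=30KL$. For $0\le r\le\bar r$, put

$$J_r=6KL+2r,\qquad P_r=(12KL+1.8r)m.$$

Since $P_{\bar r}\le2^{O(N)}$, we have $P_{\bar r}<\Pi$. Assign each probe to the smallest $r$ for which $P_r-(q+J_rt)\le0.4m$. At $r=0$ this difference lies in $(0.4m,6KLm]$. It drops by between $0.2m$ and $0.22m$ whenever $r$ increases by one. So the assigned $r$ exists, lies in $[1,\bar r]$, and satisfies

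$$0<P_r-(q+J_rt)\le0.4m.\tag{3}$$

For each fixed $r$, the number $q+J_rt$ increases strictly with $\theta$. Hence a probe with a larger threshold is never assigned a larger $r$.

We construct a path $Q$ with two kinds of vertices.

*Cell vertices.* Each cell $p<p^*$ has one vertex, at $pG+n(p^2-2Xp)$. Each cell $p$ with $p^*\le p\le P_{\bar r}$ has one vertex for each lane $\ell$, at $pG+H(o_p(\ell)+L)$. All vertices of cell $p$ lie within $G/100$ of $pG$. Those of the first type are at or to the left of $pG$, and those of the second type are to its right.

*Station vertices.* For $1\le r\le\bar r$, *station* $r$ has an *anchor* at $P_rG+G/2$. It also has one *probe vertex* for each probe assigned to $r$. These lie to the left of the anchor and within $3n$ of it, in decreasing order of $\theta$ from left to right. Their exact coordinates are given in Section 5.3. Note that the thresholds of all probe vertices of $Q$ decrease from left to right.

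The path $Q$ has $n'\le7000KML^3$ vertices. For a probe assigned to $r$, define its *greedy sequence* $u_0,\dots,u_{J_r}$ as follows: $u_0=1$, and $u_{J+1}$ is the first vertex with coordinate larger than $x_{u_J}+\lambda$. The probe is *successful* if $u_{J_r}$ is a top-lane vertex.

**Lemma 9.** *For $q\le J\le J_r$, the vertex $u_J$ is in cell $q+Jt$. Moreover, $\Phi$ is satisfiable if and only if some probe is successful.*

**Proof.** Suppose $u_J$ is in cell $p$. Then $x_{u_J}+\lambda$ is within $G/50$ of $(p+t)G$. There are three cases.

1. Suppose $p+t<p^*$. The vertex of cell $p+t$ is at distance $tG-nt(2X-t-2p)$ from $u_J$. This is at most $\lambda$ exactly when $p\le(q-1)(t+1)$. So the first $q$ steps advance by $t+1$ cells, and later steps advance by $t$ cells. The first $q$ steps all fall under this case because $q(t+1)<p^*$.
2. Suppose $p<p^*\le p+t$. Then $x_{u_J}+\lambda<(p+t)G$, so $u_{J+1}$ is in the lowest lane of cell $p+t$.
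3. Suppose $p\ge p^*$ and $u_J$ has offset $o$. An offset $o'$ in cell $p+t$ lies beyond $x_{u_J}+\lambda$ exactly when $o'>o-\Delta/H$. By (2), this means $o'\ge o-1$. So the sequence follows a $t$-walk.

This proves the first claim. The sequence reaches the cells $p\ge p^*$ by step $2KL$, and (3) ensures that it stays within $Q$.

Suppose $\Phi$ is unsatisfiable. Let $p\ge p^*$ be the first such cell visited. Consider the $t$-walk that starts in lane $0$ of cell $p-(p\bmod L)t$, which is a nonnegative multiple of $L$. Since $\Psi$ is false in all its passes that begin at cells up to $P_{\bar r}$, it returns to lane $0$ after each of them and does not enter the top lane. The greedy sequence enters cell $p$ in the lowest lane. By monotonicity, it does not enter the top lane either.

Now take a satisfying assignment. Because $L$ is odd, the Chinese remainder theorem gives a probe $(t,q)$ and an integer $J\in[4KL,5KL)$ such that $J\equiv-q\pmod L$ and $(t\bmod M,\,q,\,J\bmod K)$ is this assignment. Put $p=q+Jt$. Then $L$ divides $p$, and $z(p,t)$ is the assignment because $q<t$.

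The greedy sequence performs a complete pass between steps $J-L$ and $J$, so its lane at step $J$ is nonnegative. By monotonicity, it is in the top lane at step $J+L\le J_r$, and it stays there. □

### 5.3. Turning the probes into scenarios

All lower weights in $Q$ are $1$. Cell vertices also have upper weight $1$.

Let $i$ be the vertex of a probe $(t,q)$ at station $r$, and write $\theta_i$ for its threshold. Let $b_i$ be the top-lane vertex of cell $q+J_rt$, and put $D_i=i-b_i$. These indices depend only on the order of the vertices. We have $1\le D_i<n$, and $D_i$ increases strictly from left to right within a station.

Let $c$ be the last probe vertex of the station. Place $i$ at distance

$$e_i=2n+D_c/2-D_i$$

to the left of the anchor. Then $n<e_i<3n$ and $e_i+e_c+D_i=4n$. All edges of $Q$ now have length at least $1$. Define the upper weights of the probe vertices by

$$W^+(i,c)=\theta_i-e_c-D_i.\tag{4}$$

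Each of these weights exceeds $1$. For $c$ this follows from (2). For the others it holds because $\theta_i$ decreases and $D_i$ increases from left to right.

Give the last anchor upper weight $mG$. Choose the upper weight of every other anchor so that it and the vertices before the next anchor have total upper weight $1.8mG$, the distance between the two anchors. By (2) and (4), every anchor has upper weight at least $mG$.

Put $a_i=x_i+W^+(i,n')$. By construction, $a_i$ has the same value $A$ at all anchors, and

$$a_i=A+\theta_i-4n\quad\text{for every probe vertex }i.\tag{5}$$

Let $k'=J_{\bar r}+1=66KL+1$. Let $O_i$ be the optimal evacuation time of $Q$ with $k'$ facilities in the scenario $s_{[i,n']}$.

**Observation 3.** *Suppose a block has length $d>0$, edges of length at least $1$, and weights at least $1$. Its optimal evacuation time is at least $d/2+1$, with equality if all weights are $1$.*

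**Proof.** With unit weights, the largest term on either side of a facility belongs to the outermost vertex, so the midpoint is optimal. Raising weights cannot decrease the time. □

There are more than $k'$ cells, so in any plan some block meets two cells. Hence the optimal time of $Q$ exceeds $0.49G>4n$ in every scenario.

**Lemma 10.** *For a probe vertex $i$, we have $O_i\le\theta_i$ if and only if its probe is successful.*

**Proof.** Let $r$ be the station of $i$, and let $c$ be its last probe vertex. If a block starts at $l\le b_i$ and has its facility at anchor $r$, then by (4) the left term of $c$ is

$$e_c+(i-l)+W^+(i,c)=\theta_i+b_i-l.\tag{6}$$

Suppose a plan has time at most $\theta_i$. Each of the anchors $r,\dots,\bar r$ has weight larger than $\theta_i$, so it must hold a facility. For $r\le r'<\bar r$, cell $P_{r'}+0.9m$ is farther than $\theta_i$ from both anchors $r'$ and $r'+1$. So another facility lies strictly between them.

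At most $k'-1-2(\bar r-r)=J_r$ blocks therefore precede the block of anchor $r$. By Observation 3, each has length at most $\lambda$. By induction on these blocks, the block of anchor $r$ starts at some $l\le u_{J_r}\le b_i$. Now (6) forces $l=b_i$, so the probe is successful.

Conversely, suppose $u_{J_r}=b_i$. Use the $J_r$ blocks $[u_J,u_{J+1}-1]$. They have unit weights and length at most $\lambda$, hence time at most $\theta_i$. Put facilities at the anchors $r,\dots,\bar r$, and start the block of anchor $r$ at $b_i$. Divide the $1.8m$ cells between each consecutive pair of these anchors as follows:

- The first $0.45m$ cells go to the left anchor.
- The next $0.9m$ cells form a block with a facility at its midpoint.
- The last $0.45m$ cells, and the probe vertices after them, go to the right anchor.

This uses $k'$ facilities. Every vertex from $b_i$ onward is within $0.45mG$ of its facility.

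By (2) and (4), the probe vertices of a station other than the last have total weight at most $0.02mG+n$. Thus every term in these blocks, except that of the last probe vertex of a station, is at most $0.47mG+2n<\theta_i$.

The term of $c$ equals $\theta_i$ by (6). Finally, consider a later station with first probe vertex $i'$. By (4), the term of its last probe vertex is at most $\theta_{i'}+n<\theta_i$. □

Define $\Gamma=\max_{1\le i\le n'}(a_i-O_i)$.

**Lemma 11.** *$\Phi$ is satisfiable if and only if $\Gamma\ge A-4n$.*

**Proof.** A cell vertex $i$ has fixed weight $1$, so $O_i=O_{i+1}$ and $a_i\le a_{i+1}$. The maximum is therefore attained at a station vertex. At an anchor, $a_i-O_i<A-4n$. At a probe vertex, (5) and Lemma 10 show that $a_i-O_i\ge A-4n$ exactly when the probe is successful. Now apply Lemma 9. □

### 5.4. Recovering $\Gamma$ from the minmax regret

It remains to force an optimal plan to serve all of $Q$ from a single facility.

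**Lemma 12.** *Suppose $k\ge k'+2$ and $n\ge n'+2k$. In $n\log^{O(1)}n$ time we can extend $Q$ to an instance with $n$ vertices and $k$ facilities. Given either its minmax regret or an optimal plan, we can compute $\Gamma$ in $n\log^{O(1)}n$ time.*

**Proof.** We first pad $Q$. Let $E_0$ be its length plus its total upper weight, which bounds its optimal time in every scenario. To its left add $k-1-k'$ nonempty groups with $n-n'-k-1$ vertices in total. These vertices have fixed weight $1$ and unit spacing within each group. Separate the groups from each other and from $Q$ by edges of length $3E_0$. Call the result $Q'$.

With $k-1$ facilities, $Q'$ has the same optimal time in every scenario as $Q$ has with $k'$. Indeed, one facility serves a group in time at most $n$, and a block containing a long edge takes more than $E_0$. As in Lemma 11, the new vertices do not change $\Gamma$.

Translate $Q'$ so that it starts at $0$, which adds the same known constant to $\Gamma$ and $A$. Let $E$ be its length plus its total upper weight. Then $E>n$ and $|\Gamma|\le E$.

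Add *control vertices* $d_0,\dots,d_k$, with $d_j$ at $-20E-(k-j)$. All have lower weight $1$. The upper weight is $20E$ for $d_0,\dots,d_{k-2}$ and $10E$ for $d_{k-1}$ and $d_k$. The full path has two properties:

- If all control weights are $1$, then $\mathrm{OPT}$ equals the optimal time of $Q'$ with $k-1$ facilities, since the control vertices act as one more padding group.
- If at most two control weights exceed $1$, then $\mathrm{OPT}\le E$. To see this, serve the control vertices from two of them that include the heavy ones, and serve $Q'$ from a third facility.

In particular, $\gamma=g(\{d_k\})$ lies in $[9E,10E]$.

For $-20E<y<0$, define a plan $\pi_y$ with facilities at $d_0,\dots,d_{k-2}$ and $y$. The facility at $d_{k-2}$ also serves $d_{k-1}$, and $y$ serves $d_k$ and all of $Q'$. By Lemma 1,

$$R_{max}(\pi_y)=\max\{0,\ 1+g(\{d_{k-1}\}),\ y+20E+\gamma,\ \Gamma-y\}.$$

The second entry is at most $10E+1$, while the last two sum to a number in $[28E,31E]$. So the unique best choice of $y$, and its regret, are

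$$y^*=\frac{\Gamma-\gamma-20E}{2}\in(-20E,0),\qquad R^*=\frac{\Gamma+\gamma+20E}{2}<16E.\tag{7}$$

We claim that every plan with maximum regret less than $19E$ is some $\pi_y$. Such a plan has a facility at each of $d_0,\dots,d_{k-2}$, since otherwise raising that one weight gives regret at least $19E$. For the same reason, $d_{k-1}$ and $d_k$ cannot lie in one block strictly on the same side of its facility.

Hence a $k$-th block contains $d_k$ and all of $Q'$. Let $y$ be its facility. If $y\le-20E$, the maximum regret is at least $\Gamma-y\ge19E$. So $y>-20E$, and the block starts at $d_k$. If $y\ge0$, the maximum regret is at least $20E+\gamma$. This proves the claim.

Thus $\pi_{y^*}$ is the unique optimal plan. By (7), either $y^*$ or $R^*$ determines $\Gamma$ once $\gamma$ is known. All data are multiples of $1/2$ of magnitude $n^{O(1)}$. So $\gamma$, which involves a single scenario, can be computed by binary search with greedy tests in $n\log^{O(1)}n$ time. □

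**Theorem 3.** *Fix a rational $\kappa\in(0,1)$, let $\mu=\min\{\kappa,1/2\}$, and let $0<\varepsilon<\mu$. Consider unit-capacity paths with facilities allowed anywhere, $k=\lceil n^\kappa\rceil$, and positive integer lengths and weight bounds of magnitude $n^{O(1)}$. Suppose that the minmax regret, or an optimal plan, can be computed on these instances in $O(n^{1+\mu-\varepsilon})$ time. Then, in the same machine model, formula satisfiability can be decided in*

$$S^{O(1)}\,2^{(1-\varepsilon/(1+\mu))N}$$

*time. Hence the exponent in Theorem 2 is optimal for these instances under Hypothesis F.*

**Proof.** Choose $K=2^{\lfloor\mu N/(1+\mu)\rfloor}$ and $M=2^N/K^2$. Then $K\le M$ and $KM\le2\cdot2^{N/(1+\mu)}$. Set

$$n=L^{\sigma}\,2^{\lceil N/(1+\mu)\rceil},$$

where $\sigma$ is an integer, depending only on $\kappa$, such that $L^\sigma\ge28000L^3$ and $L^{\sigma\mu}\ge69L$ for all $L\ge9$.

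Then $n\ge14000KML^3\ge2n'$ and $k\ge n^\mu\ge69KL\ge k'+2$. For large $N$ we also have $k\le n/4$. So Lemma 12 applies. Doubling all coordinates and weights makes the data integral and doubles all times.

The instance is built in $nS^{O(1)}$ time. We solve it, recover $\Gamma$, and apply Lemma 11. Since $L\le S^{O(1)}$, the total time is $S^{O(1)}2^{(1+\mu-\varepsilon)N/(1+\mu)}$, as claimed. □

## 6. Concluding remarks

We solved the minmax regret $k$-facility problem on unit-capacity paths in $n^{1+o(1)}\min\{k,\sqrt n\}$ time. Under Hypothesis F, the exponent is optimal when facilities may lie anywhere on the path.

The reduction also identifies a step of the one-facility algorithm that does not extend. For $k=1$, Wang (2014) computes the optimal values of all prefix and suffix scenarios in $O(n\log n)$ time. By Lemma 11, the optimal values of the suffix scenarios with $k'$ facilities already decide $\Phi$. So this step cannot be done in near-linear time for general $k$ unless Hypothesis F fails.

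Several questions remain. We proved the lower bound only for facilities anywhere on the path, and the vertex version would need a modified construction. We do not know whether the factor $\varphi^{O(1)}$ can be made polylogarithmic for all $k$ and arbitrary real data. It is also open whether trees admit a subquadratic algorithm for every $k$.
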